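# The Regularity Condition for Vector Programming Problems Characterizes Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the regularity condition of Amahroq and Gadhi yields by itself, when no semicontinuity is required of the approximations. We consider constraints $0\in g(x)+K$, where $g:X\to Y$ is locally Lipschitz and $K$ is closed and convex, and we use convex weak\* compact approximations of the support functions. In this setting, the condition implies metric regularity for all Banach spaces $X$ if and only if $Y$ is an Asplund space. The same holds for the existence of asymptotic Karush-Kuhn-Tucker multipliers. For separable $Y$ it is enough to test $X=\ell_1$: if $Y^*$ is not separable, some Lipschitz mapping $\ell_1\to Y$ is regular at every point, with uniform constants, and omits a nonempty open set.

**Mathematics Subject Classification:** Primary 90C29, 49J52; Secondary 46B22, 49J53.

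**Key words:** Approximation, Asplund space, Karush-Kuhn-Tucker multipliers, Metric regularity, Regularity condition.

## 1. Introduction

Multiplier rules with infinitely many constraints usually rest on an open mapping theorem. Zowe and Kurcyusz [16] treat smooth data in arbitrary Banach spaces. Ekeland [6] needs only a Gâteaux derivative with uniformly bounded right inverses, and no continuity of this derivative. Nonsmooth versions are due to Ioffe [10], Fabian and Preiss [9], Jourani and Thibault [13], Páles [14], and Cibulka, Fabian and Ioffe [3]. They involve additional compactness assumptions or geometric assumptions on the spaces. For instance, [11, Theorem 7.20] requires a Gâteaux smooth range space and a strict prederivative with norm compact values.

We study the problem

$$(P):\quad\begin{cases} f(x)\to M\text{-optimal}\\ \text{subject to } 0\in F(x):=g(x)+K,\end{cases}$$

where $X,Y$ are real Banach spaces, $f:X\to\mathbb R^n$, $M\ne -M$ is a convex cone in $\mathbb R^n$, $g:X\to Y$ is locally Lipschitz, and $K\subset Y$ is nonempty, closed and convex.

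Dien [4] formulated a regularity condition for inclusion constraints through the Clarke subdifferentials of the support functions of $F$. Amahroq and Gadhi [2] replaced these subdifferentials by the one-point approximations of Allali and Amahroq [1]. They added several semicontinuity assumptions, and took $X$ and the unit ball of $Y^*$ to be separable. This suggests a question: *for which spaces $Y$ is their condition a constraint qualification on its own?*

For (P), with convex weak\* compact approximations, we show that these are exactly the Asplund spaces. If $X$ and $Y$ are required to be separable, they are exactly the spaces with norm separable dual.

Sufficiency follows a familiar variational pattern, and our main contribution is necessity. Fabian and Mordukhovich [8] showed that a non-Asplund space contains a proper closed set without nonzero Fréchet normals. We need more, namely a Lipschitz parametrization of a proper closed set that is regular at every point and for every functional. The difficulty lies in doing this on a separable domain, where countably many directions must serve all points and all functionals. We combine Stegall's Haar system [15] with a Lipschitz set-valued mapping whose values consist of vectors with at most two nonzero coordinates. The latter device is related in spirit to the use of metric trees in [12].

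Section 2 contains the definitions and tools. Section 3 gives the optimality conditions in Asplund spaces, and Section 4 gives the main construction. Section 5 applies it to a mathematical programming problem and completes the characterization.

## 2. Preliminaries

We write $\mathbb B_X$ and $\mathbb S_X$ for the closed unit ball and the unit sphere of $X$. Finite products carry the sum norm. A Banach space is *Asplund* if each of its separable subspaces has a separable dual.

A feasible point $\bar x$ is *$M$-optimal* if every feasible $x$ with $f(x)-f(\bar x)\in M$ satisfies $f(\bar x)-f(x)\in M$. We put

$$M^*=\{m^*:\langle m^*,m\rangle\le0\ \ \forall m\in M\},\qquad C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle .$$

The barrier cone $Y_F^*=\{y^*:C_F(y^*,x)<\infty\}$ does not depend on $x$. The mapping $F$ is *metrically regular* at a feasible point $\bar x$, with constant $\kappa$, if

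$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$

**DEFINITION 1** [1]. *A set $A\subset L(X,Y)$ is an approximation of $h:X\to Y$ at $x$ if*
$$d\big(h(x+u)-h(x),\,Au\big)=o(\|u\|)\quad\text{as }u\to0 .$$

For $y^*\in Y_F^*$, the symbol $A(y^*,x)$ denotes a **convex weak\* compact** approximation of $C_F(y^*,\cdot)$ at $x$. We choose these sets for unit $y^*$ and extend them by positive homogeneity, with $A(0,x)=\{0\}$. Their dependence on $(y^*,x)$ is otherwise arbitrary.

**DEFINITION 2** [2]. *The constraint $F$, or the problem (P), is regular at a feasible point $\bar x$ if there are a neighborhood $U$ of $\bar x$ and $\delta,\gamma>0$ with the following property. For all $x\in U$, $y^*\in Y_F^*$ and $x^*\in A(y^*,x)$, some $\xi\in\delta\mathbb B_X$ satisfies*
$$C_F(y^*,x)+\langle x^*,\xi\rangle\ge\gamma\|y^*\|.$$

Without convexity this condition would carry no information. Indeed, if $\dim X\ge2$, every sufficiently large sphere about $0$ in $X^*$ is an approximation of a given Lipschitz function.

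**LEMMA 1.** *Let $h:X\to\mathbb R$ be $k$-Lipschitz near $x$, and suppose that $\xi\in\mathbb S_X$ satisfies*
$$\liminf_{\tau\to0}\frac{h(x+\tau\xi)-h(x)}{\tau}\ge c>0, \tag{1}$$
*where $\tau$ takes both signs. Then $\{x^*:\|x^*\|\le3k,\ \langle x^*,\xi\rangle\ge c\}$ is an approximation of $h$ at $x$.*

*Proof.* Choose $x_0^*$ with $\|x_0^*\|=\langle x_0^*,\xi\rangle=c$. Since $c\le k$, the function $\psi(u)=h(x+u)-h(x)-\langle x_0^*,u\rangle$ is $2k$-Lipschitz near $0$. Let $\Gamma=\mathbb R_+\xi$. Nearest points to $u$ in $\Gamma$ and in $-\Gamma$ have norm at most $2\|u\|$, so (1) gives
$$-2k\,d(u,\Gamma)-o(\|u\|)\le\psi(u)\le2k\,d(u,-\Gamma)+o(\|u\|).$$
By the dual formula for the distance to a convex cone,
$$[-2k\,d(u,\Gamma),\,2k\,d(u,-\Gamma)]=\{\langle u^*,u\rangle:\|u^*\|\le2k,\ \langle u^*,\xi\rangle\ge0\}.$$
For each such $u^*$, the functional $x_0^*+u^*$ belongs to the stated set. □

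**REMARK 1.** Once semicontinuity is dropped, some restriction such as $F=g+K$ is needed, even in the plane. Let $\theta(s)=\max(s,-4s)$ and
$$F(t,s)=\{(a,r):|a|\le1,\ r\le2ta-t^2-\theta(s)\}.$$
No value of $F$ contains $(0,r)$ with $r>0$, so $F$ is not metrically regular at the origin. Its barrier cone is $\{(\lambda,\mu):\mu\ge0\}$, and its support function is $|\lambda+2\mu t|-\mu t^2-\mu\theta(s)$.

Near the origin this function is at least $|\lambda|/2$ when $|\lambda|\ge\mu$. When $|\lambda|<\mu=1$, Lemma 1 applies with uniform constants, in a direction proportional to $(0,\pm1)$ if $s\ne0$ and to $(\pm1,1)$ if $s=0$. Thus $F$ is regular at the origin.

Besides Ekeland's variational principle [5], we use two known results.

**PROPOSITION 1** (Fabian [7]). *A Lipschitz function $v$ on an Asplund space has Fréchet subgradients on a dense set. That is, for a dense set of points $y$ there is $y^*$ with $v(w)\ge v(y)+\langle y^*,w-y\rangle-o(\|w-y\|)$.*

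For a finite binary word $\sigma$ and $\alpha\in\{0,1\}^{\mathbb N}$, we write $\sigma\prec\alpha$ if $\alpha$ begins with $\sigma$.

**PROPOSITION 2** (Stegall [15]). *Let $Z_0$ be a separable Banach space with nonseparable dual. There are a homeomorphism $\alpha\mapsto\zeta_\alpha$ of $\{0,1\}^{\mathbb N}$ onto a subset of $(\mathbb B_{Z_0^*},w^*)$ and vectors $u_\sigma\in2\mathbb B_{Z_0}$ such that*
$$|\langle\zeta_\alpha,u_\sigma\rangle-\mathbf 1_{\{\sigma\prec\alpha\}}|\le\tfrac1{16}\quad\text{for all }\alpha,\sigma .$$

## 3. Optimality Conditions

In this section $X$ is an arbitrary Banach space.

**THEOREM 1.** *If $Y$ is Asplund and $F=g+K$ is regular at $\bar x$, then $F$ is metrically regular at $\bar x$ with every constant $\kappa>\delta/\gamma$.*

*Proof.* Put $\beta=1/\kappa$. Choose $\beta<\beta_1<\beta_2$ and $\eta>0$ with $\eta+\delta\beta_2<\gamma$. We may assume that $U$ is an open ball on which $g$ is $L$-Lipschitz. Let $\Psi(x,y)=d(y-g(x),K)$.

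*Claim. If $x_1\in U$, $\|y\|<\eta$, and $x_1$ locally minimizes $\Psi(\cdot,y)+\beta\|\cdot-x_1\|$, then $\Psi(x_1,y)=0$.*

Suppose that $\Psi(x_1,y)>0$. Let $B\subset U$ be a closed ball about $x_1$ on which $x_1$ is a minimizer. Then $(x_1,y)$ belongs to the open set
$$O=\{(x,w):x\in\operatorname{int}B,\ \|w\|<\eta,\ \Psi(x,w)>0\}.$$
Choose $\rho>0$ so that $O$ contains the ball of radius $2\rho$ about $(x_1,y)$. The function
$$v(w)=\inf_{x\in B}\{\Psi(x,w)+\beta_1\|x-x_1\|\}$$
is 1-Lipschitz, and for $x\in B$ we have
$$\Psi(x,w)+\beta_1\|x-x_1\|\ge v(w)+(\beta_1-\beta)\|x-x_1\|-2\|w-y\|.$$
By Proposition 1, we can therefore choose $y_1$ close to $y$ with two properties: $v$ has a Fréchet subgradient $y_1^*$ at $y_1$, and $(x,y_1)$ is within $\rho$ of $(x_1,y)$ whenever $x$ comes sufficiently close to attaining $v(y_1)$.

Fix $\varepsilon>0$ with $\beta_1+\varepsilon+4\varepsilon L\le\beta_2$. For small $r>0$, the function
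$$H(x,w)=\Psi(x,w)+\beta_1\|x-x_1\|-\langle y_1^*,w-y_1\rangle+\varepsilon\|w-y_1\|$$
has infimum $v(y_1)$ on $B\times(y_1+r\mathbb B_Y)$. Apply Ekeland's principle starting from a point $(x,y_1)$ with $H(x,y_1)<v(y_1)+\varepsilon\min(r,\rho)$, chosen within $\rho$ of $(x_1,y)$. We obtain a point $(x_2,w_2)\in O$ that locally minimizes
$$H(x,w)+\varepsilon\|x-x_2\|+\varepsilon\|w-w_2\|. \tag{2}$$

The convex sum rule in $w$ gives a subgradient $y^*$ of $\Psi(x_2,\cdot)$ at $w_2$ with $\|y^*-y_1^*\|\le2\varepsilon$. Since $\Psi(x_2,w_2)>0$, we have $\|y^*\|=1$ and $C_F(y^*,x_2)\le\langle y^*,w_2\rangle<\eta$.

Now test (2) at the points $(x_2+u,\ w_2+g(x_2+u)-g(x_2))$, along which $\Psi$ is constant. For small $u$ this gives
$$\langle y^*,g(x_2+u)-g(x_2)\rangle\le(\beta_1+\varepsilon+4\varepsilon L)\|u\|\le\beta_2\|u\|. \tag{3}$$

By regularity, every element of $A(y^*,x_2)$ has norm at least $(\gamma-\eta)/\delta>\beta_2$. Weak\* separation from $\beta_2\mathbb B_{X^*}$ yields $\xi\in\mathbb S_X$ with $\min\langle A(y^*,x_2),\xi\rangle>\beta_2$. Definition 1, applied to $u=\tau\xi$ with $\tau\downarrow0$, contradicts (3). This proves the claim.

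Finally, let $(x,y)$ be close to $(\bar x,0)$. On a fixed closed ball about $\bar x$ contained in $U$, Ekeland's principle gives a minimizer $x_1$ of $\Psi(\cdot,y)+\beta\|\cdot-x_1\|$ with $\beta\|x_1-x\|\le\Psi(x,y)$. Since $\Psi(x,y)$ is small, $x_1$ is interior to the ball. By the claim, $y\in F(x_1)$. □

For the multiplier rule we make a standing assumption on the objective. At each $x$ near $\bar x$, the mapping $f$ has a convex weak\* compact approximation $A_f(x)\subset (X^*)^n$, whose elements have operator norm at most a fixed number $\ell$.

**THEOREM 2.** *Let $Y$ be Asplund, and let (P) be regular at an $M$-optimal solution $\bar x$. Then there are $x_k\to\bar x$, unit vectors $m_k^*\in M^*$ and $y_k^*\in Y_F^*$ such that*
$$d\big(0,\ m_k^*\circ A_f(x_k)-A(y_k^*,x_k)\big)\to0,\qquad C_F(y_k^*,\bar x)\to0. \tag{4}$$
*Moreover, $\limsup\|y_k^*\|\le\delta\ell/\gamma$.*

We call sequences as in (4) *asymptotic Karush-Kuhn-Tucker multipliers*.

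*Proof.* Define
$$\Phi(x)=(f(x)-f(\bar x),\,g(x))+(-\operatorname{cl}M)\times K .$$
The bound on $A_f$ makes $f$ Lipschitz near $\bar x$, so Theorem 1, which is local, applies to $\Phi$.

Let $m_1\in\operatorname{ri}M$ and $\tau>0$. Suppose that $(\tau m_1,0)\in\Phi(x)$. Then $x$ is feasible and $f(x)-f(\bar x)\in\tau m_1+\operatorname{cl}M\subset M$. Optimality gives $-m_1\in\operatorname{cl}M$, hence $0\in\operatorname{ri}M$ and $M=-M$, which is excluded. So $\Phi$ is not metrically regular at $\bar x$.

By Theorem 1, $\Phi$ is not regular for the approximations $a\circ A_f(x)+A(y^*,x)$. Negate Definition 2 with the constants $1$ and $1/k$, on the ball of radius $1/k$ about $\bar x$. This gives $x_k\to\bar x$, unit vectors $(a_k,z_k^*)\in(-M^*)\times Y_F^*$, operators $A_k\in A_f(x_k)$ and $v_k^*\in A(z_k^*,x_k)$ such that
$$\langle a_k,f(x_k)-f(\bar x)\rangle+C_F(z_k^*,x_k)+\|a_k\circ A_k+v_k^*\|\le1/k .$$
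The first two terms add up to $C_F(z_k^*,\bar x)+o(1)$, and $C_F(z_k^*,\bar x)\ge0$. Hence both $C_F(z_k^*,\bar x)$ and $\|a_k\circ A_k+v_k^*\|$ tend to zero.

Regularity of $F$ gives
$$\gamma\|z_k^*\|\le C_F(z_k^*,x_k)+\delta\|v_k^*\|\le\delta\ell\|a_k\|+o(1).$$
Thus $\liminf\|a_k\|>0$. Take $m_k^*=-a_k/\|a_k\|$ and $y_k^*=z_k^*/\|a_k\|$. □

**REMARK 2.** If $X$ and $Y$ are separable and the semicontinuity assumptions (i) and (iv) of [2] hold, one can pass to weak\* convergent subsequences in (4) and obtain exact multipliers. In the present setting, those assumptions are needed only for this last step.

## 4. Necessity of the Asplund Property

**THEOREM 3.** *Let $Y$ be a Banach space that is not Asplund. There are a set $I$, a Lipschitz mapping $g:\ell_1(I)\to Y$, a vector $y_0\in\mathbb S_Y$ and constants $c,C>0$ with the following properties.*

*(a) The complement of the range of $g$ is open and convex, and contains $ry_0$ for all $r>0$. Moreover, $g(0)=0$.*

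*(b) For every $x\in\ell_1(I)$ and $y^*\in\mathbb S_{Y^*}$ there is a unit vector $\xi$ such that*
$$\{x^*:\|x^*\|\le C,\ \langle x^*,\xi\rangle\ge c\}$$
*is an approximation of $\langle y^*,g(\cdot)\rangle$ at $x$.*

*If $Y$ is separable, one can take $I=\mathbb N$.*

Renorming $Y$ changes only the constants. We may thus assume that $Y=Z\times\mathbb R$, where $Z$ is not Asplund. We first isolate the data needed to build $g$.

**DEFINITION 3.** *A system on $Z$ consists of a convex 1-Lipschitz function $\varphi:Z\to\mathbb R$, Banach spaces $E,T$, a set-valued mapping $G:Z\rightrightarrows E$ and an $L$-Lipschitz mapping $p:E\times T\to Z$, with $L\ge1$, such that:*

*(S1) $G$ is 2-Lipschitz for the Hausdorff distance, and every point of $E$ has a nearest point in each $G(z)$;*

*(S2) $p(b,0)=0$, and at each $t\ne0$ the mapping $p(b,\cdot)$ has a one-sided derivative in the direction $-t$;*

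*(S3) whenever $b\in G(z)$, there are a subgradient $\zeta\in\partial\varphi(z)$ and $e\in\mathbb S_T$ with*
$$\varphi(z+p(b,\tau e))-\varphi(z)-\langle\zeta,p(b,\tau e)\rangle\ge2\tau\qquad(0<\tau\le1).$$

**LEMMA 2.** *If $Z$ carries a system, then (a) and (b) of Theorem 3 hold for some $g$. If $Z,E,T$ are separable, one can take $I=\mathbb N$.*

*Proof.* Put
$$\eta=\frac1{8L},\qquad \Lambda=12L(L+1)+1,\qquad\theta(s)=\max\Big(\frac{\eta s}2,\,-\Lambda s\Big).$$
For $x=(z,b,t,s)\in X_0:=Z\times E\times T\times\mathbb R$, let $w=z+p(b,t)$ and
$$g_0(x)=\big(w,\ \varphi(w)-\|t\|-\eta\,d(b,G(w))-\theta(s)\big).$$
This mapping is Lipschitz, and its range lies in $\{(w,r):r\le\varphi(w)\}$. The points with $t=0$, $b\in G(z)$ and $s\ge0$ show that the range is exactly this set.

Fix $x$ and $y^*=(z^*,\mu)$ with $\max(\|z^*\|,|\mu|)=1$. We shall find $\xi$ with $\|\xi\|\le L+2$ and
$$\liminf_{\tau\to0}\frac{\langle y^*,g_0(x+\tau\xi)-g_0(x)\rangle}{\tau}\ge\frac\eta{16}. \tag{5}$$
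If $\xi$ works for $y^*$, then $-\xi$ works for $-y^*$. So we assume $\mu\ge0$.

If $\mu\le1/8$, take $\xi=(v,0,0,0)$ with $\|v\|=1$ and $\langle z^*,v\rangle\ge1/2$. The quotient in (5) is at least $1/2-(1+2\eta)/8\ge1/4$.

Let $\mu>1/8$ and put $w^*=z^*/\mu$. Then $\langle y^*,g_0\rangle=\mu\,(h(z,b,t)-\theta(s))$, where
$$h(z,b,t)=\langle w^*,w\rangle+\varphi(w)-\|t\|-\eta\,d(b,G(w))$$
is $12L$-Lipschitz. If $s\ne0$, take $\xi=(0,0,0,-\operatorname{sign}s)$. If $s=0$, it suffices to find $\xi_0$ with $\|\xi_0\|\le L+1$ and
$$\liminf_{\tau\downarrow0}\frac{h((z,b,t)+\tau\xi_0)-h(z,b,t)}\tau\ge\eta. \tag{6}$$
Indeed, take $\xi=(\xi_0,1)$. The difference quotients of $h-\theta$ then have lower limit at least $\eta/2$ from the right, and are at least $\Lambda-12L(L+1)=1$ for $\tau<0$.

There are three cases for (6).

*Case 1: $t\ne0$.* Let $e=-t/\|t\|$, and let $v$ be the one-sided derivative of $p(b,\cdot)$ at $t$ in the direction $e$. Along $\xi_0=(-v,0,e)$ the point $w$ changes by $o(\tau)$, while $\|t\|$ decreases by $\tau$. The limit in (6) equals $1$.

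*Case 2: $t=0$ and $b\notin G(z)$.* Let $e$ be the unit vector pointing from $b$ to a nearest point of $G(z)$. Along $\xi_0=(0,e,0)$ we have $w=z$, and $d(b,G(z))$ decreases at unit rate. The limit equals $\eta$.

*Case 3: $t=0$ and $b\in G(z)$.* Take $\zeta,e$ from (S3). If $\|w^*+\zeta\|\le4\eta$, let $\xi_0=(0,0,e)$. By (S1) and (S3), the quotient in (6) is at least
$$2-4\eta L-1-2\eta L=\tfrac14\ge\eta .$$
Otherwise, choose $v\in\mathbb S_Z$ with $\langle w^*+\zeta,v\rangle\ge4\eta$, and let $\xi_0=(v,0,0)$. Since $\zeta\in\partial\varphi(z)$, the quotient is at least $4\eta-2\eta$.

This proves (5). Let $Q:\ell_1(I)\to X_0$ be a quotient map, with $I=\mathbb N$ if $X_0$ is separable. Fix $\bar b\in G(0)$ and set
$$g(x)=g_0\big((0,\bar b,0,0)+Qx\big)-(0,\varphi(0)),\qquad y_0=(0,1).$$
Then (a) holds. Each direction in (5) has a preimage under $Q$ of norm at most $2(L+2)$. Normalizing it and applying Lemma 1 gives (b). □

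It remains to construct systems. Both constructions below use the following setting.

Let $\Delta\subset\mathbb B_{Z^*}$ be weak\* compact, let $\pi:\Delta\to\{0,1\}^{\mathbb N}$ be continuous and onto, and let $u_\sigma\in2\mathbb B_Z$ satisfy
$$|\langle\zeta,u_\sigma\rangle-\mathbf 1_{\{\sigma\prec\pi(\zeta)\}}|\le\tfrac1{16}\qquad(\zeta\in\Delta). \tag{7}$$
For a lower semicontinuous $q:\Delta\to[0,\infty]$ that is not identically infinite, put
$$\varphi(z)=\max_{\zeta\in\Delta}\big(\langle\zeta,z\rangle-q(\zeta)\big). \tag{8}$$
This function is convex and 1-Lipschitz. We call a maximizer $\zeta$ *active* at $z$. It belongs to $\partial\varphi(z)$.

For such a pair $(z,\zeta)$, we call a word $\sigma$ *$r$-latent* if $\sigma\not\prec\pi(\zeta)$, while some $\zeta'\in\Delta$ satisfies
$$\sigma\prec\pi(\zeta'),\qquad\langle\zeta',z\rangle-q(\zeta')\ge\varphi(z)-15r .$$
An $r$-latent word is $r'$-latent for every $r'\ge r$.

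**LEMMA 3.** *Let $\sigma_1,\dots,\sigma_4$, not necessarily distinct, be $2\tau$-latent for $(z,\zeta)$. Let $a_j\ge0$, $\sum a_j=\tau$ and $v=256\sum a_ju_{\sigma_j}$. Then*
$$\varphi(z+v)-\varphi(z)-\langle\zeta,v\rangle\ge2\tau .$$

*Proof.* We may assume $a_1\ge\tau/4$. Let $\zeta'$ correspond to $\sigma_1$. By (7),
$$\langle\zeta',v\rangle\ge256\Big(\frac\tau4-\frac\tau{16}\Big)=48\tau,\qquad\langle\zeta,v\rangle\le16\tau .$$
By (8), $\varphi(z+v)\ge\varphi(z)-30\tau+\langle\zeta',v\rangle$. □

For $k\ge0$ put $r_k=2^{-k}$. Let $\chi_k:\mathbb R\to[0,1]$ equal $1$ at $r_k$, vanish outside $(r_k/2,2r_k)$, and be affine on $[r_k/2,r_k]$ and on $[r_k,2r_k]$. Then $\chi_k$ is $(2/r_k)$-Lipschitz. At any point, at most two of these functions are nonzero, and their sum is at most $1$. Moreover,
$$\sum_kr_k\chi_k(\tau)=\tau\quad(0<\tau\le1),\qquad\chi_k(\tau)\ne0\ \Rightarrow\ r_k<2\tau. \tag{9}$$

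If the size of $T$ is unrestricted, each point of $Z$ can be given its own direction.

**LEMMA 4.** *Every non-Asplund space $Z$ carries a system.*

*Proof.* Apply Proposition 2 to a separable closed subspace $Z_0$ with nonseparable dual. By the Hahn-Banach theorem, compactness and Zorn's lemma, there is a minimal weak\* compact set $\Delta\subset\mathbb B_{Z^*}$ whose set of restrictions to $Z_0$ is $\{\zeta_\alpha\}$. Restriction defines $\pi$, and (7) holds.

If $W\subset\Delta$ is nonempty and relatively open, minimality shows that $\pi(\Delta\setminus W)$ is a proper closed subset of $\{0,1\}^{\mathbb N}$. Hence $\pi(W)$ is infinite.

Take $q=0$, and fix an active functional $\zeta^z$ at each $z$. The preceding observation, applied to
$$W=\{\zeta\in\Delta:\langle\zeta,z\rangle>\varphi(z)-r_k\},$$
gives $\zeta'\in W$ with $\pi(\zeta')\ne\pi(\zeta^z)$. A sufficiently long initial word $\sigma(k,z)$ of $\pi(\zeta')$ is $r_k$-latent for $(z,\zeta^z)$.

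Let $E=\{0\}$ and $G\equiv\{0\}$. Let $T$ be the space of absolutely summable real families indexed by the set $Z$, and define
$$p(0,t)=256\sum_{z\in Z}\sum_kr_k\chi_k(t_z)\,u_{\sigma(k,z)} .$$
For each $z$, the corresponding term is a 2048-Lipschitz function of $t_z$ that vanishes at $0$ and is locally piecewise affine away from $0$. So $p$ is Lipschitz, and (S2) follows by dominated convergence. Condition (S1) is trivial. Condition (S3) follows from (9) and Lemma 3, with $e$ the basis vector indexed by $z$. □

In the separable case we use a single direction, $T=\mathbb R$. The parameter $b$ will record, at each scale, two members of a dense sequence that lie near $z$. The next lemma shows that this record can be updated at a Lipschitz cost. We write $(e_i)$ for the usual basis of $\ell_1$.

**LEMMA 5.** *Let $(z_i)$ be dense in $Z$ and let $r>0$. Define $G_r:Z\rightrightarrows\ell_1$ by*
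$$G_r(z)=\{(r-a)e_i+ae_j:\ 0\le a\le r,\ \|z-z_i\|\le2r+a,\ \|z-z_j\|\le r+a\},$$
*where $i=j$ is allowed. Then $G_r$ satisfies (S1).*

*Proof.* The values are nonempty by density. Let $b=(r-a)e_i+ae_j\in G_r(z)$, and suppose that $\rho=\|z'-z\|\le r$.

If $a+\rho\le r$, replacing $a$ by $a+\rho$ gives a point of $G_r(z')$ within $2\rho$ of $b$. Otherwise, put $a'=a+\rho-r\in(0,r]$ and choose $l$ with $\|z'-z_l\|\le r$. Since
$$\|z'-z_j\|\le r+a+\rho=2r+a',$$
the point $(r-a')e_j+a'e_l$ belongs to $G_r(z')$. Its distance from $b$ is at most $2(r-a)+2a'=2\rho$. Subdividing longer segments proves the Lipschitz property.

Now fix $b\in\ell_1$, and take a minimizing sequence $b^n=(r-a_n)e_{i_n}+a_ne_{j_n}$ for $d(b,G_r(z))$. We may assume that $(a_n)$ converges, and that each of $(i_n)$ and $(j_n)$ is constant or tends to infinity.

The terms with constant index converge in norm to a vector $b'$. The sum of the coefficients of the remaining terms converges to some $m\ge0$. Choose $l$ with $\|z-z_l\|\le r$. This index is admissible in either position, for every $a$, so $b'+me_l\in G_r(z)$. Finally,
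$$\lim\|b-b^n\|=\|b-b'\|+m\ge\|b-b'-me_l\|.$$
Thus $b'+me_l$ is a nearest point. □

We also need words that stay latent throughout a ball. The penalty $q$ provides them.

**LEMMA 6.** *If $Z$ is separable and $Z^*$ is not, then $Z$ carries a system with $E$ separable and $T=\mathbb R$.*

*Proof.* Apply Proposition 2 to $Z$ itself, and let $\Delta=\{\zeta_\alpha\}$ and $\pi(\zeta_\alpha)=\alpha$. Let $(c_n)$ be a sequence in $\{r_0,r_1,\dots\}$ that takes each value infinitely often. Define $\varphi$ by (8) with
$$q(\zeta_\alpha)=8\sum_nc_n\alpha_n .$$
This function is lower semicontinuous and vanishes at $\alpha=0$. Fix a dense sequence $(z_i)$ in $Z$.

*Step 1. For all $k,i$ there is a word $\sigma(k,i)$ that is $r_k$-latent for $(z,\zeta)$ whenever $\|z-z_i\|\le3r_k$ and $\zeta$ is active at $z$.*

Write $r=r_k$. The function $\alpha\mapsto\langle\zeta_\alpha,z_i\rangle$ is uniformly continuous. We can therefore choose $n$ with $c_n=r$ such that changing the $n$-th digit of any $\alpha$ changes this function by at most $r$.

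Let $\zeta_{\bar\alpha}$ be active at $z_i$. Obtain $\beta$ from $\bar\alpha$ by setting its $n$-th digit equal to $1$, and put $\sigma(k,i)=(\beta_1,\dots,\beta_n)$.

Suppose that $\|z-z_i\|\le3r$ and that $\zeta_\alpha$ is active at $z$. In particular $q(\zeta_\alpha)<\infty$. If $\alpha_n=1$, changing this digit to $0$ lowers $q$ by $8r$ and changes $\langle\zeta_\alpha,z\rangle$ by at most $r+6r$. This contradicts maximality. Hence $\alpha_n=0$, and $\sigma(k,i)\not\prec\alpha$. On the other hand,
$$\langle\zeta_\beta,z\rangle-q(\zeta_\beta)\ge\varphi(z_i)-3r-r-8r\ge\varphi(z)-15r .$$
This completes Step 1.

*Step 2. Construction of the system.*

Let $E$ be the separable space of sequences $b=(b_k)_{k\ge0}$ in $\ell_1$ with $\|b_k\|\to0$, normed by $\max_k\|b_k\|$. Put
$$G(z)=\prod_kG_{r_k}(z).$$
Every element of $G_{r_k}(z)$ has norm $r_k$, so $G(z)\subset E$. Lemma 5, applied in each coordinate, gives (S1).

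Define operators $P_k:\ell_1\to Z$ by $P_ke_i=u_{\sigma(k,i)}$, so that $\|P_k\|\le2$. Let $R_k$ be the radial retraction of $\ell_1$ onto $r_k\mathbb B_{\ell_1}$, which is 2-Lipschitz. Set
$$p(b,t)=256\sum_k\chi_k(t)\,P_kR_k(b_k).$$
This mapping is 1024-Lipschitz in $b$, and $\|p(b,t)\|\le512|t|$. As a function of $t\ne0$, it is locally piecewise affine with slopes of norm at most 2048. Hence $p$ is 2048-Lipschitz and satisfies (S2).

Let $b\in G(z)$, let $\zeta$ be active at $z$, and let $0<\tau\le1$. Then $R_k(b_k)=b_k$. The vector $b_k$ has at most two nonzero coordinates. They are positive, their sum is $r_k$, and their indices satisfy $\|z-z_i\|\le3r_k$. By (9) and Step 1, $p(b,\tau)$ has the form required in Lemma 3. Thus (S3) holds with $e=1$. □

*Proof of Theorem 3.* Combine Lemma 2 with Lemma 4 in general, and with Lemma 6 when $Y$ is separable. □

## 5. Application

Let $Y$ be a non-Asplund space, and take $g,y_0,c$ from Theorem 3. Consider the mathematical programming problem

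$$(P^*):\quad\max\ r\qquad\text{subject to}\quad g(x)-ry_0=0,\quad(x,r)\in\ell_1(I)\times\mathbb R .$$

It is an instance of (P) with $M=\mathbb R_+$, $K=\{0\}$ and a linear objective. By Theorem 3(a), the origin is a global solution.

Let $A_0(y^*,x)$ be the sets in Theorem 3(b), extended by positive homogeneity. The support functions of the constraint have the convex weak\* compact approximations
$$A(y^*,(x,r))=A_0(y^*,x)\times\{-\langle y^*,y_0\rangle\}.$$
On the neighborhood of the origin where $\|g(x)-ry_0\|<1$, Definition 2 holds with $\gamma=1$ and $\delta=2/c$. So $(P^*)$ is regular at its solution.

The constraint mapping never takes a value $\tau y_0$ with $\tau>0$ at a point where $r>-\tau$, but this alone does not rule out metric regularity. For that purpose we use the constraint $g(x)=0$ itself. It is regular at $0$ with the same constants, and it is not metrically regular because $g^{-1}(\tau y_0)=\emptyset$ for $\tau>0$.

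Problem $(P^*)$ has no asymptotic multipliers. Indeed, take $A_f=\{(0,1)\}$. The only unit element of $M^*$ is $m^*=-1$, and for all $x,r,y^*$,
$$d\big(0,\ m^*\circ A_f-A(y^*,(x,r))\big)\ge\max\{c\|y^*\|,\ |1-\langle y^*,y_0\rangle|\}\ge\frac c{1+c}.$$

Since $\ell_1\times\mathbb R$ is isometric to $\ell_1$, these observations and Theorems 1 and 2 prove the characterization.

**THEOREM 4.** *Consider constraints $F=g+K$, with $g:X\to Y$ locally Lipschitz and $K$ nonempty, closed and convex, together with convex weak\* compact approximations. For a Banach space $Y$, the following are equivalent.*

*(i) $Y$ is Asplund.*

*(ii) For every Banach space $X$, each such constraint that is regular at a feasible point is metrically regular there.*

*(iii) For every Banach space $X$, each problem (P) with objective as in Section 3 has asymptotic Karush-Kuhn-Tucker multipliers at every $M$-optimal solution at which it is regular.*

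*If $Y$ is separable, these conditions are equivalent to the separability of $Y^*$, and it suffices to require (ii) or (iii) for $X=\ell_1$, $K=\{0\}$ and globally Lipschitz $g$.*

For example, the regularity condition alone suffices for constraints of this form with values in $c_0$ or in $L_p[0,1]$, $1<p<\infty$. It does not suffice for equality constraints with values in $\ell_1$, $L_1[0,1]$ or $C[0,1]$, even with a separable decision space and a linear objective.
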